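# A Short Proof of Stable Recovery from Highly Corrupted Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—Li, Chen and Li showed that the extended Dantzig selector and the extended Lasso stably recover a nearly sparse pair $(x,f)$ from $b=Ax+f+e$ when $[A,I]$ has a generalized restricted isometry property. We derive both theorems from one Hölder-type inequality, which is proved by sorting. The error is never decomposed into a sequence of blocks or a convex combination of sparse vectors, and the restricted isometry property is used once. The resulting hypotheses are weaker, and the constants smaller, than the original ones.

**Index Terms**—Corrupted compressed sensing, Dantzig selector, Lasso, rearrangement inequality, restricted isometry property.

## I. INTRODUCTION

Corrupted compressed sensing asks for the recovery of a nearly sparse signal $\tilde x\in\mathbb R^n$ from data
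$$b=A\tilde x+\tilde f+e=\Phi\tilde v+e,\qquad \Phi=[A,I],\quad \tilde v=(\tilde x,\tilde f).\tag{1}$$
Here $A\in\mathbb R^{m\times n}$, the nearly sparse vector $\tilde f\in\mathbb R^m$ contains the gross errors, and $e$ is a small noise. For $v=(x,f)$ and $\lambda>0$, put $\|v\|_{1,\lambda}=\|x\|_1+\lambda\|f\|_1$. X. Li [2] minimized this norm under an $\ell_2$ constraint on the residual, and introduced a generalized restricted isometry property (RIP) for the analysis.

Li, Chen and Li [1] proposed the following extension of the Dantzig selector [3]:
$$\min_v\ \|v\|_{1,\lambda}\quad\text{subject to}\quad\|\Phi^T(\Phi v-b)\|_\infty\le\eta.\tag{2}$$
Their main theorem is an error bound for (2) under the generalized RIP. A second theorem treats the extended Lasso of Nguyen and Tran [4],
$$\min_v\ \|v\|_{1,\lambda}+\frac1{2\rho}\|\Phi v-b\|_2^2,\qquad\rho>0.\tag{3}$$
Oracle inequalities for both models were later obtained in [5].

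The earlier RIP proofs that we know in this setting represent the error by sparse vectors. Those in [1], [2] follow the standard short proofs for the uncorrupted problem, found in [6] and [7, Theorem 6.9]. They cut the error into blocks, compare each block with its predecessor, apply restricted orthogonality to pairs of blocks, and sum. Adcock, Bao, Jakeman and Narayan [8] obtained a better threshold for the $\ell_2$-constrained model by refining this method. The other approach, due to Cai and Zhang [9] and extended to several sparsity levels by Traonmilin and Gribonval [10], writes the tail of the error as a convex combination of sparse vectors and then uses a quadratic identity.

We need neither representation. We apply $I-\Phi^T\Phi$ to a single sparse vector, and pair the result with the whole error. This has three consequences.

1. One inequality (Lemma 1) replaces the partition, the comparison of blocks and the sum of cross terms. It also bounds the full Euclidean error.
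2. The Lasso needs no second RIP argument, no estimate of the prediction error and no auxiliary parameter.
3. The conditions $(1+2c_1c_2)\delta_{2s,2t}<1$ and $12c_1c_2\delta_{2s,2t}<1$ of [1] are relaxed to $(1+\sqrt2\kappa)\delta_{2s,2t}<1$ and $(1+3\sqrt2\kappa)\delta_{2s,2t}<1$, where $\kappa\le\max\{c_1,c_2\}$. See Remarks 1 and 3.

The ingredients have precedents. The sorting step in Lemma 1 is the one Argyriou, Foygel and Srebro use to compute the $k$-support norm [11, Proposition 2.1], and the one-level case of the lemma is implicit there. Atomic norms of this kind enter RIP analysis, through convex combinations, in [10]. Reading the RIP as a bound on $I-\Phi^T\Phi$ is standard for hard thresholding [7, Lemma 6.16]. Bounds on the largest entries of the error by a data term and an $\ell_1$ term underlie [12]. The cone inequalities, and the fact that a Lasso solution obeys a Dantzig-type constraint, are classical [3], [13]. Our contribution is the way these are combined. The proofs below quote no result from compressed sensing.

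Section II contains the two lemmas. Sections III and IV state the recovery theorems and compare them with [1], and Section V concludes. The theorems are deduced from the lemmas in Appendices A and B.

We fix integers $1\le s\le n$ and $1\le t\le m$. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. The vector $x_{-\max(s)}$ is obtained from $x$ by setting its $s$ entries of largest magnitude to zero.

## II. DEFINITIONS AND TWO LEMMAS

**Definition 1** ([2]). The constant $\delta=\delta_{2s,2t}$ is the least number such that
$$\big|\,\|\Phi v\|_2^2-\|v\|_2^2\,\big|\le\delta\|v\|_2^2$$
for all $v=(x,f)$ in which $x$ has at most $2s$ and $f$ at most $2t$ nonzero entries.

**Definition 2.** An index set is *admissible* if it consists of $s$ of the first $n$ indices and $t$ of the last $m$. For $v=(x,f)$, let
$$\|v\|_*=\max_{S\text{ admissible}}\|v_S\|_2,\qquad \sigma(v)=\frac{\|x_{-\max(s)}\|_1}{\sqrt s}+\frac{\|f_{-\max(t)}\|_1}{\sqrt t}.$$
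We also set
$$M=\max\{\sqrt s,\lambda\sqrt t\},\qquad\kappa=\frac{M}{\min\{\sqrt s,\lambda\sqrt t\}}.$$

### A. The Lemmas

The first lemma does not involve $\Phi$.

**Lemma 1.** For all $g,w\in\mathbb R^{n+m}$,
$$\langle g,w\rangle\le\|g\|_*\big(\|w\|_*+\sigma(w)\big).$$

*Proof:* Write $g=(p,q)$ and $w=(z,h)$. Replace each of $p,q,z,h$ by the list of its absolute values in decreasing order. The right side is unchanged, and by the rearrangement inequality the left side does not decrease. The terms $p_iz_i$ with $i\le s$ and $q_jh_j$ with $j\le t$ now sum to at most $\|g\|_*\|w\|_*$, by Cauchy–Schwarz. In the other terms $p_i\le\|g\|_*/\sqrt s$ and $q_j\le\|g\|_*/\sqrt t$, so they sum to at most $\|g\|_*\sigma(w)$. ∎

The second lemma is the only place where the RIP is used.

**Lemma 2.** Let $\beta\ge1$, $\tau\ge0$ and $\beta\delta<1$. If $\sigma(w)\le(\beta-1)\|w\|_*+\tau$, then
$$\|w\|_2\le\frac{\beta\|\Phi^T\Phi w\|_*+\tau}{\sqrt\beta\,(1-\beta\delta)}.$$

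*Proof:* Put $R=\beta\|w\|_*+\tau$. By Lemma 1,
$$\langle g,w\rangle\le R\|g\|_*\quad\text{for every }g.\tag{4}$$
Let $E=I-\Phi^T\Phi$. Choose a unit vector $u$, supported in an admissible set $S$, with $\langle u,w\rangle=\|w\|_*$. For every admissible $T$, the principal submatrix of $E$ on $S\cup T$ is symmetric, so it has operator norm at most $\delta$ by Definition 1. Hence $\|Eu\|_*\le\delta$, and (4) gives
$$\|w\|_*=\langle u,\Phi^T\Phi w\rangle+\langle Eu,w\rangle\le\|\Phi^T\Phi w\|_*+\delta R.$$
Multiplying by $\beta$ and adding $\tau$ yields $(1-\beta\delta)R\le\beta\|\Phi^T\Phi w\|_*+\tau$. Finally, (4) with $g=w$ gives $\|w\|_2^2\le R\|w\|_*\le R^2/\beta$. ∎

## III. RECOVERY VIA THE EXTENDED DANTZIG SELECTOR

We begin with model (2).

**Theorem 1.** Let $b$ be given by (1) with $\|\Phi^Te\|_\infty\le\eta$, and put $\beta=1+\sqrt2\kappa$. If $\beta\delta<1$, then every solution $\hat v=(\hat x,\hat f)$ of (2) satisfies
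$$\|\hat v-\tilde v\|_2\le\frac{2}{1-\beta\delta}\left(\sqrt{\beta(s+t)}\;\eta+\frac{\kappa}{\sqrt\beta}\,\sigma(\tilde v)\right).\tag{5}$$

The proof is in Appendix A.

**Corollary 1.** If in addition $\tilde x$ is $s$-sparse and $\tilde f$ is $t$-sparse, then $\sigma(\tilde v)=0$, and so
$$\|\hat v-\tilde v\|_2\le\frac{2\sqrt{\beta(s+t)}}{1-\beta\delta}\,\eta.$$

**Remark 1.** Theorem 1 contains [1, Theorem 1], including its constants. That theorem assumes
$$c_1^{-1}\sqrt{s/t}\le\lambda\le c_2\sqrt{s/t},\qquad c_1,c_2\ge1,\tag{6}$$
and $(1+2c)\delta<1$, where $c=c_1c_2$. The bound established there, by combining its inequalities (25), (29) and (33), is
$$\|\hat v-\tilde v\|_2\le\frac{2\sqrt2\,(1+\sqrt2c)\sqrt{s+t}\;\eta+2c\big(1+(\sqrt2-1)\delta\big)\sigma(\tilde v)}{1-(1+2c)\delta}.\tag{7}$$
Under (6) we have $\kappa\le\max\{c_1,c_2\}\le c$, so $1\le\sqrt\beta\le\beta\le1+\sqrt2c<1+2c$. Thus $\beta\delta<1$, and both coefficients in (5) are smaller than those in (7). For $c_1=c_2=2$, the condition $\delta<1/9$ is relaxed to $\delta<1/(1+2\sqrt2)\approx0.261$.

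**Remark 2.** Two points about the statement in [1] need care.

- The noise hypothesis must make $\tilde v$ feasible for (2), and the proof in [1] uses it in this way. A bound on $A^Te$ alone is not enough. If $A$ has a zero row, $e$ is the corresponding basis vector, $\tilde v=0$ and $\eta=0$, then $A^Te=0$ but $\hat v\ne0$.
- In our copy of [1], the factor $1+\sqrt2c$ multiplying $\eta$ appears in the derivation, but not in its last line or in Corollary 1. It cannot be dropped. Appendix C shows that the coefficient of $\eta$ must grow at least like $\sqrt\kappa$, which is the rate in (5).

## IV. RECOVERY VIA THE EXTENDED LASSO

The same lemma handles model (3).

**Theorem 2.** Let $b$ be given by (1) with $\|A^Te\|_\infty\le\rho/2$ and $\|e\|_\infty\le\lambda\rho/2$, and put $\beta=1+3\sqrt2\kappa$. If $\beta\delta<1$, then every solution $\hat v$ of (3) satisfies
$$\|\hat v-\tilde v\|_2\le\frac{1}{1-\beta\delta}\left(\frac32\sqrt{\beta(s+\lambda^2t)}\;\rho+\frac{4\kappa}{\sqrt\beta}\,\sigma(\tilde v)\right).\tag{8}$$

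The proof is in Appendix B.

**Corollary 2.** If in addition $\tilde x$ is $s$-sparse and $\tilde f$ is $t$-sparse, then
$$\|\hat v-\tilde v\|_2\le\frac{3\sqrt{\beta(s+\lambda^2t)}}{2(1-\beta\delta)}\,\rho.$$

**Remark 3.** Theorem 2 contains [1, Theorem 2]. That result assumes (6) and $12c\delta<1$, and its proof bounds the error by
$$\frac{(1+3\sqrt2c)\sqrt{1+\delta}}{2\varepsilon(1-12c\delta)}\,\rho+C\sigma(\tilde v),\qquad\varepsilon=\frac{2(6c-1)\delta}{3c_2\sqrt{2s(1+\delta)}},$$
with an explicit $C\ge4c$. Under these assumptions $4<\beta\le1+3\sqrt2c<6c$, so $\beta\delta<1/2$ and the coefficient of $\sigma(\tilde v)$ in (8) is less than $4c$. Moreover, $(6c-1)\delta<1/2$ gives
$$\frac1{2\varepsilon}\ge\frac32c_2\sqrt{2s}\ge\frac32\sqrt{s+\lambda^2t}.$$
Hence the coefficient of $\rho$ in (8) is smaller as well.

## V. CONCLUSIONS AND DISCUSSION

Both recovery theorems of [1] follow by testing the error $w$ against two vectors, $(I-\Phi^T\Phi)u$ and $w$ itself. Since the RIP hypotheses have only been weakened, the consequences drawn in [1] for Gaussian matrices carry over.

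The argument also applies without corruption. If the component $f$ is deleted, Appendix A gives $\sigma(w)\le\|w\|_*+2\sigma(\tilde v)$, and Lemma 2 applies with $\beta=2$. The resulting condition is $\delta_{2s}<1/2$, compared with $1/3$ in [7, Theorem 6.9] and $\sqrt2-1$ in [6].

We do not claim optimal thresholds. The longer argument of [9] reaches $1/\sqrt2$ without corruption. For the $\ell_2$-constrained model with corruption, [8] allows a larger $\delta_{2s,2t}$ than Theorem 1, and its error bound already has a factor of order $\sqrt\kappa$.

## APPENDIX A
## PROOF OF THEOREM 1

For every $v$ and every admissible $S$,
$$\|v_S\|_{1,\lambda}\le\sqrt2M\|v\|_*,\qquad\frac M\kappa\,\sigma(v)\le\min_{T\text{ admissible}}\|v_{T^c}\|_{1,\lambda}\le M\sigma(v).\tag{9}$$
The first inequality is Cauchy–Schwarz. The others hold because the minimum is the sum of the two terms of $\sigma(v)$, weighted by $\sqrt s$ and $\lambda\sqrt t$.

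Put $w=\hat v-\tilde v$, and let $S$ attain this minimum for $\tilde v$. The triangle inequality on $S$ and on $S^c$ gives
$$\|\hat v\|_{1,\lambda}-\|\tilde v\|_{1,\lambda}\ge\|w_{S^c}\|_{1,\lambda}-\|w_S\|_{1,\lambda}-2\|\tilde v_{S^c}\|_{1,\lambda}.\tag{10}$$
Since $\tilde v$ is feasible, the left side is at most zero. By (9),
$$\sigma(w)\le\sqrt2\kappa\|w\|_*+2\kappa\sigma(\tilde v).$$
Feasibility of $\hat v$ and $\tilde v$ also gives $\|\Phi^T\Phi w\|_\infty\le2\eta$, so $\|\Phi^T\Phi w\|_*\le2\sqrt{s+t}\,\eta$. Lemma 2 with $\tau=2\kappa\sigma(\tilde v)$ now gives (5). ∎

## APPENDIX B
## PROOF OF THEOREM 2

Define $w$ and $S$ as in Appendix A, and let $r=b-\Phi\hat v=e-\Phi w$. Comparing the objective of (3) at $\hat v$ and $\tilde v$, and using the noise bounds, we get
$$\|\hat v\|_{1,\lambda}-\|\tilde v\|_{1,\lambda}\le\frac{\|e\|_2^2-\|r\|_2^2}{2\rho}\le\frac{\langle\Phi^Te,w\rangle}{\rho}\le\frac12\|w\|_{1,\lambda}.$$
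With (10), this gives $\|w_{S^c}\|_{1,\lambda}\le3\|w_S\|_{1,\lambda}+4\|\tilde v_{S^c}\|_{1,\lambda}$. By (9),
$$\sigma(w)\le3\sqrt2\kappa\|w\|_*+4\kappa\sigma(\tilde v).$$
By optimality, $\Phi^Tr/\rho$ is a subgradient of $\|\cdot\|_{1,\lambda}$ at $\hat v$, so $\|A^Tr\|_\infty\le\rho$ and $\|r\|_\infty\le\lambda\rho$. Since $\Phi w=e-r$, it follows that $\|\Phi^T\Phi w\|_*\le\frac32\rho\sqrt{s+\lambda^2t}$. Lemma 2 with $\tau=4\kappa\sigma(\tilde v)$ now gives (8). ∎

## APPENDIX C
## THE EXAMPLE FOR REMARK 2

This example is not used in the proofs above. Fix an integer $K\ge1$, and take $s=t=\eta=1$ and $\lambda=2K$, so that $\kappa=2K$. Let $0<\xi<1/(K^2+K+1)$, and let $d$ be the first basis vector of $\mathbb R^m$.

Choose $q_0,\dots,q_K$ so that $d,q_0,\dots,q_K$ are orthonormal, and choose unit vectors $p_1,\dots,p_m$ orthogonal to all of these. We require the entries of all $q_i$ and $p_j$, and the products $\langle p_i,p_j\rangle$ with $i\ne j$, to have magnitude at most $\xi^2$. A uniformly random choice achieves this for large $m$, since these quantities are then $O(\sqrt{\log m/m})$ with high probability.

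Let $\bar p$ be the mean of the $p_j$, so that $\|\bar p\|_2^2\le1/m+\xi^2$. Put
$$y=Kd+q_0+\dots+q_K,\qquad a_j=p_j-\bar p+\xi y,\qquad A=[q_1,\dots,q_K,a_1,\dots,a_m].$$
As $\xi\to0$ and $m\to\infty$, the entries of $\Phi^T\Phi-I$ tend to zero uniformly, so $\delta_{2,2}\to0$. Take $\tilde x=0$, $\tilde f=d$ and $e=q_0/\xi$. Then $\sigma(\tilde v)=0$ and $\|\Phi^Te\|_\infty=1$.

The vector with ones in its first $K$ coordinates and zeros elsewhere has residual $r=d+e-q_1-\dots-q_K$. It is feasible for (2), because $\langle q_i,r\rangle=-1$ for $1\le i\le K$, $\langle a_j,r\rangle=1$ and $\|r\|_\infty=1$. Hence every solution has $\|\hat v\|_{1,\lambda}\le K$.

Averaging the constraints $\langle a_j,b-\Phi\hat v\rangle\le1$ and using $\langle y,b\rangle=K+1/\xi$ gives $\langle\Phi^Ty,\hat v\rangle\ge K$. On the other hand,
$$\langle y,q_i\rangle=1,\qquad 0<\langle y,a_j\rangle<1,\qquad\|y\|_\infty=K<\lambda.$$
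These relations force $\hat v$ to be supported on the first $K$ coordinates, with $\|\hat x\|_1=K$. Therefore $\|\hat v-\tilde v\|_2\ge\sqrt K=\sqrt{\kappa/2}$, although $\delta_{2,2}$ is arbitrarily small. ∎
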